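# Testing the Manifold Hypothesis with Near-Exact Reach, Volume and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning methods presume that the data lie near a low-dimensional manifold of bounded volume and reach. Fefferman, Mitter and Narayanan gave a test of this hypothesis that is valid for every distribution. However, their test loses a dimension-dependent factor in each of the reach, the volume and the mean squared error, and its running time is exponential in the sample size. In this paper, we replace all three factors by $1+\gamma$, for any $\gamma>0$. For fixed $\gamma$, intrinsic dimension, volume and reach, our algorithm is deterministic, runs in polynomial time and returns a manifold. Unless P = NP, its running time cannot also be made polynomial in $1/\gamma$, even for curves. When a rough estimate of the manifold is available, the running time is polynomial for every fixed intrinsic dimension, and the output keeps a $1-o(1)$ fraction of the reach. This answers a question of Fefferman, Ivanov, Lassas and Narayanan, whose guarantee is a fraction of order $d^{-6}$.

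## 1 Introduction

Whether a data set is close to a linear subspace can be decided exactly by principal component analysis. For curved structures, such as the images of an object under varying pose, the corresponding question is much harder. The candidates form an infinite-dimensional, non-convex family, and neither their topology nor their position is known in advance.

Fefferman, Mitter and Narayanan (2016), hereafter FMN, formulated the question as follows. Fix $d<D$, $V>0$ and $\tau\in(0,1]$. Let $\mathcal G$ be the class of compact boundaryless $d$-dimensional $C^2$ submanifolds of the unit ball of $\mathbb R^D$, not necessarily connected, with volume at most $V$ and reach at least $\tau$. For a distribution $\mathcal P$ on the unit ball, and for points $x_1,\dots,x_n$ in it, put
$$
\mathcal L(M,\mathcal P)=\int \operatorname{dist}(x,M)^2\,d\mathcal P(x),\qquad
\mathcal L(M)=\frac1n\sum_{i=1}^n\operatorname{dist}(x_i,M)^2 .
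$$
The task is to decide from samples whether some $M\in\mathcal G$ has $\mathcal L(M,\mathcal P)\le\varepsilon$. Nothing is assumed about $\mathcal P$.

FMN solve a relaxed task, in which $V$, $\tau$ and $\varepsilon$ may each be off by a factor depending on $d$. We ask whether these factors can be brought arbitrarily close to one. To this end, let $\mathcal G_\gamma$ be the class with volume at most $(1+\gamma)V$ and reach at least $(1-\gamma)\tau$, inside the ball of radius $1+\gamma$.

### 1.1 Related work

Least-squares fitting of curves goes back to Hastie and Stuetzle (1989). For manifolds, Narayanan and Mitter (2010) and FMN showed that a sample size $n$ polynomial in $1/\varepsilon$ and independent of $D$ suffices. The algorithm of FMN takes $\exp(C(V/\tau^d)\,n\ln\tau^{-1})$ operations. Tamai (2026) studies an algebraic version of the test.

A second line of work assumes that the data are noisy samples from a manifold. Genovese et al. (2012) and Aamari and Levrard (2019) obtained Hausdorff rates. Fefferman et al. (2018) and Yao and Xia (2019) produce an actual manifold, as the zero set of a function built from averaged normal projectors. Fefferman et al. (2019) showed that such a construction has reach at least a constant times $\tau/d^6$. Fefferman et al. (2023, Section 12.8) ask whether this guarantee can be improved.

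Nearly lossless constructions are known in other settings. Fefferman (2009) extends prescribed jets with almost optimal $C^m$ norm. Dal Poz Kouřimská, Lieutier and Wintraecken smooth a known manifold with an arbitrarily small loss of reach. For unions of flats, approximation schemes search the spans of a few data points (Har-Peled and Varadarajan, 2002; Deshpande et al., 2006), and Sohler and Woodruff (2018) grow a subspace greedily for a similar purpose.

### 1.2 Motivation

There are two obstacles. The first is gluing. Flat discs of radius $r$ disagree with their neighbours by about $r^2/\tau$, while a partition of unity has second derivatives of order $r^{-2}$. Gluing therefore adds curvature of order $1/\tau$, however small $r$ is. We glue curved patches that agree to order $r^4$ (when $\tau=1$). The added curvature is then $O(r)$.

The second obstacle is locating the manifold. An exhaustive search in the span of the data costs $e^{\Omega(n)}$, and projecting onto the span of a few points can destroy the reach. Instead, we reflect the manifold towards a subspace of dimension $O(\log n)$. We then repair the fit by a perturbation that is small in $C^2$.

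### 1.3 Main contribution

A satisfactory test should apply to arbitrary data, certify the parameters it was given, and run in polynomial time. We prove the following.

- For arbitrary data, we find a manifold in $\mathcal G_\gamma$ with loss at most $(1+\gamma)\inf_{\mathcal G}\mathcal L+\varepsilon$. The time is polynomial in $n$, $D$ and $1/\varepsilon$ when $d,V,\tau,\gamma$ are fixed.
- Any finite estimate with Hausdorff error $\Delta$ can be turned, in polynomial time for fixed $d$, into a manifold with error $O(\Delta)$ and reach $(1-O((\Delta/\tau)^{1/4}))\tau$.
- For arbitrary data, polynomial dependence on $1/\gamma$ is impossible unless P = NP.

### 1.4 Organization

Section 2 defines the fitted manifold and states the theorems. Section 3 analyses the gluing, and Section 4 locates a near-optimal manifold. Section 5 proves the theorems, and Section 6 discusses their limits. Two lemmas are proved in the Appendix.

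## 2 Proposed method

### 2.1 Notation and standard facts

A *manifold* is a nonempty compact boundaryless $d$-dimensional $C^2$ submanifold of $\mathbb R^D$. The constants $c,C$, and those implicit in $O(\cdot)$, are positive and depend only on $d$. Derivatives are measured in operator norm, $B(x,r)$ is a closed ball, and $d_H$ is the Hausdorff distance. We write $P_T$ for the orthogonal projector onto a subspace $T$, and $x^*$ for a nearest point to $x$ on $M$.

The *reach* of $M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$.

**Proposition 1** (Federer, 1959, Theorem 4.18). *A manifold $M$ has reach at least $\tau$ if and only if $\operatorname{dist}(y-x,T_xM)\le |y-x|^2/(2\tau)$ for all $x,y\in M$. In that case its second fundamental form has norm at most $1/\tau$.*

**Proposition 2** (see FMN, Claim 1, Lemma 2 and Corollary 6). *There is $c_0=c_0(d)$ with the following property. Let $M$ have reach at least $1$, let $p\in M$, and let $T$ be a $d$-plane with $\theta=\|P_T-P_{T_pM}\|\le c_0$. Inside the cylinder $\{p+t+w: t\in T,\ w\perp T,\ |t|,|w|\le c_0\}$, the manifold is the graph of a $C^2$ map $g$ on the disc $|t|\le c_0$, with $\|\nabla g(t)\|\le C(\theta+|t|)$. Moreover, for $\beta\le c_0$, $M$ has a $\beta$-net of at most $C\operatorname{Vol}(M)\beta^{-d}$ points.*

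Such a graph satisfies
$$
\|\nabla^2g\|\le(1+\|\nabla g\|^2)^{3/2}. \tag{2.1}
$$
Indeed, for a unit vector $v$, the component of $\nabla^2g(v,v)$ normal to $M$ has norm at most $1+\|\nabla g\|^2$ by Proposition 1. Any $w\perp T$ has normal component at least $|w|(1+\|\nabla g\|^2)^{-1/2}$.

We also need the finiteness principle.

**Proposition 3** (Fefferman, 2005). *There is an integer $k^\#=k^\#(d)\ge2$ with the following property. Let $t_i\in\mathbb R^d$, $y_i\in\mathbb R$ and $\sigma_i\ge0$ be finitely many data, and let $\lambda>0$. Suppose that for every index set $J$ with $|J|\le k^\#$ there is $\phi_J$ with $\|\phi_J\|_{C^2(\mathbb R^d)}\le\lambda$ and $|\phi_J(t_i)-y_i|\le\sigma_i$ for $i\in J$. Then there is $\phi$ with $\|\phi\|_{C^2(\mathbb R^d)}\le C\lambda$ and $|\phi(t_i)-y_i|\le C\sigma_i$ for all $i$.*

The usual statement has distinct $t_i$. If several coincide, keep the one with the smallest $\sigma_i$. The others then follow from the two-point bound $|y_i-y_j|\le\sigma_i+\sigma_j$.

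As in FMN, our running times count operations on real numbers. Square roots and trigonometric functions have unit cost.

### 2.2 Definition of the fitted manifold

Choose the unit of length so that $\tau=1$. Fix a small constant $c_1$, specified in Appendix A.1. Let $r$ be smaller than a further small constant, and let $\varepsilon\le1$. The following procedure takes the data and a finite *candidate set* $X$. It either discards $X$ or returns a manifold.

**Step 1: planes.** For each $x\in X$, choose $y_1,\dots,y_d\in X\cap B(x,\sqrt{c_1}\,r^2)$ successively, each maximizing the distance of $y_j-x$ from the span of the earlier differences. Let $T_x$ be the span of all the differences, and put $P_x=P_{T_x}$ and $\Pi_x=I-P_x$. We call $X$ a *sketch* if every $T_x$ has dimension $d$ and:

- **(S1)** $|\Pi_x(y-x)|\le\frac12(|y-x|+r^2)^2$ for all $x,y\in X$.
- **(S2)** For all $x\in X$ and $t\in T_x$ with $|t|\le10r$, some $y\in X\cap B(x,11r)$ has $|P_x(y-x)-t|\le r^4$.

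We check the dimensions and (S1) directly. We check (S2) with tolerance $r^4/2$ on an $r^4/2$-net of the disc. If a check fails, $X$ is discarded.

**Step 2: weights.** Choose a maximal $r$-separated subset of $X$, whose elements we call *centres*. On $\Omega=\{z:\operatorname{dist}(z,X)<3r/2\}$, define for each centre $a$
$$
\tilde\alpha_a(z)=\Big(1-\frac{|z-a|^2}{9r^2}\Big)_+^3,\qquad \alpha_a=\frac{\tilde\alpha_a}{\sum_b\tilde\alpha_b}.
$$

**Step 3: patches.** A $C^2$ map $g_a:\{t\in T_a:|t|\le6r\}\to T_a^\perp$ has the residual
$$
F_a(z)=\Pi_a(z-a)-g_a(P_a(z-a)),\qquad z\in B(a,6r).
$$
We call $g_a$ *admissible* if
$$
\|\nabla g_a(0)\|\le r,\qquad \|\nabla^2g_a\|\le1+r,\qquad |F_a|\le r^4\ \text{ on }X\cap B(a,6r). \tag{2.2}
$$
Let $\mathcal I=\{i:\operatorname{dist}(x_i,X)\le r/2\}$. For each centre, we approximately minimize
$$
\frac1n\sum_{i\in \mathcal I}\alpha_a(x_i)|F_a(x_i)|^2 \tag{2.3}
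$$
over a finite-dimensional convex set of admissible maps, given in Appendix A.1. If the solver finds no feasible point, $X$ is discarded.

**Step 4: gluing.** Let $\Psi(z)$ project onto the top $D-d$ eigenvectors of $\sum_a\alpha_a(z)\Pi_a$. Define
$$
F=\sum_a\alpha_aF_a,\qquad f=\Psi F,\qquad M_{\rm out}=\{z:\operatorname{dist}(z,X)\le r/2,\ f(z)=0\}.
$$
This is the averaged-projector construction of Fefferman et al. (2018) and Yao and Xia (2019), applied to curved patches.

The procedure also reports two numbers. The first estimates the loss:
$$
\ell=\frac1n\sum_{i\in \mathcal I}\sum_a\alpha_a(x_i)|F_a(x_i)|^2+\frac1n\sum_{i\notin \mathcal I}\operatorname{dist}(x_i,X)^2 .
$$
The second, $\nu$, estimates the volume. It is the Riemann sum of mesh $r^2$ for $\sum_a\int_{t\in T_a,\,|t|\le4r}\alpha_a(a+t)\,dt$.

### 2.3 Accuracy and complexity of the fit

**Theorem 4.** *Let $\gamma,\varepsilon\in(0,1/2]$ and $K=C\big((V+1)/(\gamma\tau)\big)^C$. Given any $x_1,\dots,x_n$ in the unit ball of $\mathbb R^D$, a deterministic algorithm with $(2n)^K(D/\varepsilon)^C$ operations returns $M_{\rm out}\in\mathcal G_\gamma$ and a number $\hat L$ such that*
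$$
\mathcal L(M_{\rm out})\le\hat L\le(1+\gamma)\inf_{M\in\mathcal G}\mathcal L(M)+\varepsilon .
$$
*If $\mathcal G$ is empty, it may instead return only $\hat L=\infty$.*

**Corollary 5.** *Fix $d,V,\tau,\gamma$. There is a test that, for every $\mathcal P$ and with probability at least $1-\delta$,*

- *accepts if some $M\in\mathcal G$ has $\mathcal L(M,\mathcal P)\le\varepsilon$;*
- *rejects if no $M\in\mathcal G_\gamma$ has $\mathcal L(M,\mathcal P)\le(1+\gamma)\varepsilon$.*

*Its sample size does not depend on $D$, and its running time is polynomial in $D$, $1/\varepsilon$ and $\log(1/\delta)$.*

When a rough estimate is given, no search is needed.

**Theorem 6.** *Let $M$ have reach at least $\tau$. Suppose we are given $\tau$, the data, $\varepsilon\le\tau^2$, a number $\Delta\le c\tau$, and a finite set $X$ with $d_H(X,M)\le\Delta$. Put $\gamma=C(\Delta/\tau)^{1/4}$. With $\big(|X|\,nD\,\tau^3/(\Delta\varepsilon)\big)^C$ operations, one can compute a manifold with*
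$$
\operatorname{reach}(M_{\rm out})\ge(1-\gamma)\tau,\qquad d_H(M_{\rm out},M)\le C\Delta,
$$
$$
\operatorname{Vol}(M_{\rm out})\le(1+\gamma)\operatorname{Vol}(M),\qquad \mathcal L(M_{\rm out})\le(1+\gamma)\mathcal L(M)+\varepsilon .
$$

One may take for $X$ a net of the output of Fefferman et al. (2023). Their reach guarantee then improves to $(1-o(1))\tau$ as their target accuracy tends to zero.

Theorem 6 also applies whenever the data cover the manifold. Suppose that every ball of radius $\Delta/3$ centred on $M$ contains at least $pn$ data points, and that $\mathcal L(M)<p(\Delta/3)^2$. Let $X$ consist of the data points having at least $pn$ data points within distance $2\Delta/3$. The first assumption puts a point of $X$ within $\Delta/3$ of each point of $M$. The second keeps every point of $X$ within $\Delta$ of $M$.

**Theorem 7.** *Fix $d=1$, a rational $\tau\in(0,1]$ and $V=2\pi\tau$. Unless P = NP, no Turing machine computes a number $\hat L$ as in Theorem 4 in time polynomial in the input length, $1/\gamma$ and $1/\varepsilon$.*

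The proofs rest on three statements. Theorem 11 shows that every output of the procedure is valid. Lemma 12 shows that a candidate close to a good manifold gives a good output. Theorem 14 yields a short list of candidates containing such a set.

## 3 Bounds regarding the function $f$

In Sections 3.1–3.4, $X$ is any sketch and the $g_a$ are any admissible maps. No underlying manifold is assumed.

### 3.1 Properties of the weights and of $\Psi$

By (S1) and (S2),
$$
\operatorname{dist}(x+t,X)\le Cr^2\qquad(x\in X,\ t\in T_x,\ |t|\le10r). \tag{3.1}
$$
Let $x,y\in X$ with $|x-y|\le20r$, and let $v\in T_y$ be a unit vector. Apply (S1) at $x$, both to $y$ and to a point of $X$ within $Cr^2$ of $y+rv$. This gives $|\Pi_xv|\le Cr$. The planes have equal dimension, so
$$
\|\Pi_x-\Pi_y\|\le Cr. \tag{3.2}
$$
By (S1), the centres in $B(x,20r)$ have $r/2$-separated projections on $T_x$, so there are at most $C$ of them. Each point of $\Omega$ is within $5r/2$ of a centre. Hence $\sum_a\tilde\alpha_a\ge c$ on $\Omega$, and
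$$
\|\nabla^j\alpha_a\|\le Cr^{-j},\qquad \sum_a\nabla^j\alpha_a=0\qquad(j=1,2). \tag{3.3}
$$

For a centre $b$, consider the cylinder
$$
Q_b=\{b+t+w:\ t\in T_b,\ |t|\le5r,\ w\perp T_b,\ |w|\le r\}.
$$
It lies in $\Omega$ by (3.1). Call a centre $a$ *active* at $z$ if $|z-a|<3r$. Only active centres contribute to $f$ and its first two derivatives at $z$.

Put $A=\sum_a\alpha_a\Pi_a$. On $Q_b$, (3.2) and (3.3) give $\|A-\Pi_b\|\le Cr$, $\|\nabla A\|\le C$ and $\|\nabla^2A\|\le C/r$. Thus $\Psi=\frac1{2\pi i}\oint_{|\zeta-1|=1/2}(\zeta-A)^{-1}d\zeta$, with a resolvent of norm at most $4$. Differentiating under the integral, we obtain on $Q_b$
$$
\|\Psi-\Pi_b\|\le Cr,\qquad\|\nabla\Psi\|\le C,\qquad\|\nabla^2\Psi\|\le C/r. \tag{3.4}
$$

### 3.2 Properties of the zero set

**Lemma 8.** *The zeros of $f$ in $Q_b$ form a graph $\Gamma_b(t)=b+t+u_b(t)$ over $|t|\le5r$, with $|u_b|\le Cr^2$, $\|\nabla u_b\|\le Cr$ and $\|\nabla^2u_b\|\le C$. For $z=b+t+w\in Q_b$,*
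$$
|z-\Gamma_b(t)|\le(1+Cr)|F(z)|. \tag{3.5}
$$

*Proof.* Let $z\in Q_b$, let $y\in X$ be nearest to $z$, and let $a$ be active at $z$. The segment from $z$ to $y$ lies in $B(a,6r)$. There, $\nabla F_a=\Pi_b+O(r)$ by (2.2) and (3.2). Therefore
$$
F_a(z)=\Pi_b(z-y)+O(r^2),\qquad |F_a(z)|\le r^4+2\operatorname{dist}(z,X). \tag{3.6}
$$
So the active values $F_a(z)$ differ from one another by $O(r^2)$, and their first derivatives differ by $O(r)$. With (3.3), this yields $|F|\le Cr$, $\nabla F=\Pi_b+O(r)$ and $\|\nabla^2F\|\le C$.

Put $f_b=\Pi_bf$. By (3.4), $\Pi_b$ is injective on the range of $\Psi$, so $f_b$ and $f$ have the same zeros in $Q_b$. The product rule gives
$$
\nabla f_b=\Pi_b+O(r),\qquad\|\nabla^2f_b\|\le C. \tag{3.7}
$$
For fixed $t$, the map $w\mapsto w-f_b(b+t+w)$ is $Cr$-Lipschitz on the ball $|w|\le r$ of $T_b^\perp$. By (3.1) and (3.6), it moves $0$ by at most $Cr^2$. It therefore has a unique fixed point $u_b(t)$, and $|u_b(t)|\le Cr^2$. The derivative bounds follow from (3.7) and the implicit function theorem. Finally, (3.7) gives $(1-Cr)|w-u_b(t)|\le|f_b(z)|\le|F(z)|$. ∎

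**Lemma 9.** *$M_{\rm out}$ is a manifold with $d_H(M_{\rm out},X)\le Cr^4$. It contains $\Gamma_b(t)$ for $|t|\le4r$, and it coincides with this graph inside $B(b,4r)$.*

*Proof.* We have $|F|\le r^4$ on $X$. By (3.5), each $y\in X\cap Q_b$ is within $2r^4$ of $\Gamma_b(P_b(y-b))$. Together with (S1) and (S2), this gives $\operatorname{dist}(\Gamma_b(t),X)\le Cr^4$ for $|t|\le4r$. These graph points thus belong to $M_{\rm out}$.

Conversely, let $\operatorname{dist}(z,X)\le r/2$ and $|z-b|\le4r$. Then $|\Pi_b(z-b)|\le r/2+Cr^2$ by (S1), so $z\in Q_b$. If $f(z)=0$, then $z$ lies on the graph. The balls $B(b,3r/2)$ cover both $X$ and the compact set $M_{\rm out}$, and the claims follow. ∎

### 3.3 A sharp bound on the second derivative

We now use the crude curvature bound of Lemma 8 to obtain the correct constant.

**Lemma 10.** *For $|t|\le3r$, we have $\|\nabla^2u_b(t)\|\le1+Cr$.*

*Proof.* Fix a unit vector $v\in T_b$. Put $z=\Gamma_b(t)$ and $\dot z=\nabla\Gamma_b(t)v$, so that $|\dot z|\le1+Cr$. For a centre $a$ active at $z$, consider
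$$
\varphi(s)=F_a(\Gamma_b(t+sv)),\qquad |s|\le r^2.
$$
Lemma 9 and (2.2) give $|\varphi|\le Cr^4$, and Lemma 8 gives $|\varphi''|\le C$. Taylor's formula at $s=r^2$ then yields $|\varphi'(0)|\le Cr^2$. That is,
$$
|F_a(z)|\le Cr^4,\qquad|\nabla F_a(z)\dot z|\le Cr^2 .
$$
By (3.3), the same two bounds hold for $F$. Moreover,
$$
\nabla^2F(\dot z,\dot z)=\sum_a\alpha_a\nabla^2F_a(\dot z,\dot z)+2\sum_a(\nabla\alpha_a\dot z)(\nabla F_a\dot z)+\sum_a\nabla^2\alpha_a(\dot z,\dot z)F_a .
$$
The first sum is a convex combination of vectors of norm at most $(1+r)|\dot z|^2$. The second is $O(r)$ and the third is $O(r^2)$. By (3.4),
$$
|\nabla^2f_b(\dot z,\dot z)|\le|\nabla^2F(\dot z,\dot z)|+C|\nabla F\dot z|+Cr^{-1}|F|\le1+Cr .
$$
Differentiating $f_b\circ\Gamma_b=0$ twice gives $\nabla f_b\,[\nabla^2u_b(v,v)]=-\nabla^2f_b(\dot z,\dot z)$. Since $\nabla^2u_b(v,v)\in T_b^\perp$, the claim follows from (3.7). ∎

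### 3.4 Bounds on the reach, volume and loss

**Theorem 11.** *Whenever the procedure does not discard $X$, its output is a manifold with $d_H(M_{\rm out},X)\le Cr^4$ and*
$$
\operatorname{reach}(M_{\rm out})\ge1-Cr,\qquad\operatorname{Vol}(M_{\rm out})=(1+O(r))\nu,\qquad\mathcal L(M_{\rm out})\le(1+Cr)\ell .
$$

*Proof.* The first claim is Lemma 9.

*Reach.* We verify the criterion of Proposition 1. Let $x,y\in M_{\rm out}$ and $s=|y-x|$. If $s\le r$, write $x=\Gamma_b(t)$ and $y=\Gamma_b(t')$ with $|t|,|t'|\le5r/2$. Lemma 10 gives
$$
\operatorname{dist}(y-x,T_xM_{\rm out})\le|u_b(t')-u_b(t)-\nabla u_b(t)(t'-t)|\le(1+Cr)s^2/2 .
$$
If $s>r$, choose $x',y'\in X$ within $Cr^4$ of $x,y$. For a unit vector $v\in T_xM_{\rm out}$, the point $x+r^2v$ is within $Cr^4$ of $M_{\rm out}$, and hence of $X$. So (S1) at $x'$ gives $|\Pi_{x'}v|\le Cr^2$. The projectors onto $T_{x'}$ and $T_xM_{\rm out}$ therefore differ by at most $Cr^2$. Applying (S1) to $x'$ and $y'$, we get
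$$
\operatorname{dist}(y-x,T_xM_{\rm out})\le\tfrac12(s+Cr^2)^2+Cr^2s+Cr^4\le(1+Cr)s^2/2 .
$$

*Volume.* We have $\operatorname{Vol}(M_{\rm out})=\sum_b\int_{M_{\rm out}}\alpha_b$. The graph $\Gamma_b$ has height $O(r^2)$ and slope $O(r)$, and $\alpha_b$ is $C/r$-Lipschitz on $Q_b$. Hence
$$
\int_{M_{\rm out}}\alpha_b=\int_{|t|\le4r}\alpha_b(b+t)\,dt+O(r^{d+1}). \tag{3.8}
$$
The integral on the right is at least $cr^d$, and its Riemann sum has error $O(r^{d+1})$. Summing over $b$ proves the claim.

*Loss.* For $i\in \mathcal I$, (3.5) and convexity give
$$
\operatorname{dist}(x_i,M_{\rm out})^2\le(1+Cr)\sum_a\alpha_a(x_i)|F_a(x_i)|^2 .
$$
For $i\notin \mathcal I$, we have $\operatorname{dist}(x_i,M_{\rm out})\le\operatorname{dist}(x_i,X)+Cr^4\le(1+Cr)\operatorname{dist}(x_i,X)$. ∎

### 3.5 Candidates close to a manifold

The next lemma is proved in Appendix A.1.

**Lemma 12.** *The procedure takes $(|X|\,nD/(r\varepsilon))^C$ operations. If a manifold $M$ has reach at least $1$ and $d_H(X,M)\le c_1r^4$, then $X$ is not discarded, and*
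$$
\nu\le(1+Cr)\operatorname{Vol}(M),\qquad\ell\le(1+Cr)\mathcal L(M)+\varepsilon .
$$

## 4 Bounds regarding the location of the manifold

We keep the unit $\tau=1$. The data and the manifolds of $\mathcal G$ then lie in $B(0,R)$, and the volume bound is $\bar V$. In terms of the original parameters, $R=1/\tau\ge1$ and $\bar V=V/\tau^d$.

### 4.1 Directions that few data points can see

Let $S_J=\operatorname{span}\{x_i:i\in J\}$, and define the seminorm
$$
[w]=\max_{|J|\le k^\#}|P_{S_J}w|,\qquad w\in\mathbb R^D .
$$
When $[w]$ is small, the coordinate $\langle w,\cdot\rangle$ of the data is matched by a function that is small in $C^2$.

**Lemma 13.** *Let $M\subset B(0,R)$ have reach at least $1$, and put $\rho_i=|x_i-x_i^*|$. For each $w$ there is $\psi_w\in C^2(\mathbb R^D)$ with*
$$
\|\psi_w\|_{C^2}\le CR[w],\qquad|\langle w,x_i\rangle-\psi_w(x_i^*)|\le C[w]\rho_i\quad\text{for all }i .
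$$

*Proof.* If $[w]=0$, take $\psi_w=0$. Otherwise, let $c_2=c_0/10$, and let $p$ range over a maximal $c_2$-separated subset of $M$. By Proposition 2, the balls $B(p,2c_2)$ have overlap at most $C$. Hence there are functions $\chi_p\ge0$ supported in these balls, with $\|\chi_p\|_{C^2}\le C$ and $\sum_p\chi_p=1$ on $M$.

Fix $p$, and let $\Gamma$ parametrize $M$ as a graph over $T_pM$. For the indices with $|x_i^*-p|\le2c_2$, write $x_i^*=\Gamma(t_i)$. Let $\omega$ be a fixed cutoff equal to $1$ for $|t|\le2c_2$ and to $0$ for $|t|\ge4c_2$. For a set $J$ of at most $k^\#$ such indices, put
$$
\phi_J(t)=\omega(t)\langle P_{S_J}w,\Gamma(t)\rangle .
$$
Then $\|\phi_J\|_{C^2}\le CR[w]$. For $i\in J$ we have $\langle w,x_i\rangle=\langle P_{S_J}w,x_i\rangle$, and so $|\phi_J(t_i)-\langle w,x_i\rangle|\le[w]\rho_i$.

Proposition 3 gives a single function $\phi_p$ satisfying both bounds, up to a factor $C$, for all these indices. Take $\psi_w(z)=\sum_p\chi_p(z)\,\phi_p(P_{T_pM}(z-p))$. ∎

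### 4.2 A short list of subspaces

Given $0<\beta\le c$, set
$$
k=\lceil C(\bar V+1)\beta^{-d}\rceil,\qquad\eta=\frac{c\beta}{kR},\qquad q=\lceil Ck\eta^{-2}\log(2kn)\rceil,
$$
with $C$ large and $c$ small. For every subspace $S$ spanned by at most $k^\#k\eta^{-4}$ data points, choose any subspace $E_S\subset S^\perp$ of dimension $\min\{q,\dim S^\perp\}$. Let $\mathcal Z$ be the list of the subspaces $S+E_S$.

**Theorem 14.** *For every $M\in\mathcal G$ there are $Z\in\mathcal Z$ and a manifold $M'\subset B(0,R+\beta)$, every point of which is within $\beta$ of $Z$, such that*
$$
\operatorname{reach}(M')\ge1-\beta,\qquad\operatorname{Vol}(M')\le(1+\beta)\bar V,
$$
$$
\operatorname{dist}(x_i,M')\le(1+\beta)\operatorname{dist}(x_i,M)\quad\text{for all }i .
$$

*Proof.* Let $Y$ be the span of a $\beta/2$-net of $M$ with at most $k$ points.

*Choice of $S$.* Start from $S=\{0\}$. As long as some $J$ with $|J|\le k^\#$ satisfies
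$$
\operatorname{tr}\big(P_Y(P_{S+S_J}-P_S)\big)>\eta^4,
$$
replace $S$ by $S+S_J$. Since $\operatorname{tr}(P_YP_S)\le k$, there are at most $k\eta^{-4}$ steps. Thus $Z=S+E_S$ belongs to $\mathcal Z$. If $Z=\mathbb R^D$, take $M'=M$. We may therefore assume $\dim E_S=q$.

For $y\in Y$ we have $P_{S_J}P_{S^\perp}y=P_{S_J}(P_{S+S_J}-P_S)y$. The stopping rule then gives $[P_{S^\perp}y]\le\eta^2|y|$.

Let $W\subset S^\perp$ be spanned by the left singular vectors of $P_{S^\perp}P_Y$ with singular value at least $\eta$. Then $\dim W\le k$, and each $w\in W$ equals $P_{S^\perp}y$ for some $y\in Y$ with $|y|\le|w|/\eta$. Hence
$$
[w]\le\eta|w|\quad(w\in W),\qquad\operatorname{dist}(y,S+W)\le\eta|y|\quad(y\in Y). \tag{4.1}
$$

*A substitute for $W$ inside $Z$.* Draw a uniformly random orthonormal $k$-frame in $E_S$. For a frame vector $h$ and a fixed unit vector $e$, we have $\Pr(|\langle h,e\rangle|>s)\le2\exp(-qs^2/2)$. Take $s=\eta/\sqrt{kk^\#}$, and let $e$ range over orthonormal bases of all $S_J$ with $|J|\le k^\#$. There are at most $kk^\#n^{k^\#}$ pairs $(h,e)$. By the choice of $q$, some frame has all these inner products at most $s$ in absolute value. Its span $H$ satisfies $[h]\le\eta|h|$ for all $h\in H$.

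*Reflection.* Choose principal vectors for $W$ and $H$. These are an orthonormal basis $(w_j)$ of $W$ and orthonormal vectors $h_j\in H$, with $\langle w_j,h_j\rangle\ge0$ and $\langle w_j,h_l\rangle=0$ for $j\ne l$. The vectors $z_j=(w_j+h_j)/|w_j+h_j|$ are orthonormal, and $[z_j]\le\sqrt2\,\eta$. The orthogonal map
$$
U=I-2\sum_jz_jz_j^{\top}
$$
fixes $S$ and sends $w_j$ to $-h_j$. In particular, $U(S+W)\subset Z$.

*Repair.* Using Lemma 13, put $\psi=-2\sum_j\psi_{z_j}z_j$. With $\beta'=CkR\eta$, we have
$$
\|\psi\|_{C^2}\le\beta',\qquad|(U-I)x_i-\psi(x_i^*)|\le\beta'\rho_i .
$$
The constant in $\eta$ lets us make $\beta'/\beta$ as small as needed. The map $\Phi=U-\psi$ is then a $C^2$ diffeomorphism of $\mathbb R^D$. We set $M'=\Phi(M)$.

The identity
$$
x_i-\Phi(x_i^*)=U(x_i-x_i^*)-\big((U-I)x_i-\psi(x_i^*)\big)
$$
gives $\operatorname{dist}(x_i,M')\le(1+\beta')\rho_i$. Also, $M'\subset B(0,R+\beta')$ and $\operatorname{Vol}(M')\le(1+\beta')^d\bar V$. By (4.1), each point of $M'$ is within $\beta/2+\eta R+\beta'\le\beta$ of $Z$.

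Finally, let $x,y\in M$. Taylor's formula and Proposition 1 give
$$
\operatorname{dist}\big(\Phi(y)-\Phi(x),\nabla\Phi(x)T_xM\big)\le\frac{1+2\beta'}2|y-x|^2\le\frac{1+2\beta'}{2(1-\beta')^2}|\Phi(y)-\Phi(x)|^2 .
$$
Hence $\operatorname{reach}(M')\ge1-4\beta'\ge1-\beta$. ∎

## 5 Proofs of Theorem 4, Corollary 5, Theorem 6 and Theorem 7

**Proof of Theorem 4.** Work in the units of Section 4. Put $r=c\gamma$ and $\beta=c_1r^4/6$.

For each $Z\in\mathcal Z$, of dimension $j$, take the points of a cubic lattice of mesh $\beta/\sqrt j$ in $Z\cap B(0,R+2\beta)$. Comparing volumes shows that there are at most $(CR/\beta)^j$ such points. They can be listed coordinate by coordinate. The candidates are all nonempty sets of at most $k$ of these points.

We have $j\le k^\#k\eta^{-4}+q$, and $q$ is logarithmic in $n$. Together with the bound on the number of data points spanning $S$, this shows that there are at most $(2n)^K$ candidates.

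Run the procedure on every candidate, with accuracy $\varepsilon/2$ and with $1-\beta$ as the unit of length. This change of unit alters the bounds of Theorem 11 and Lemma 12 only by factors $1+O(\beta)$. Retain the outputs with $\nu\le(1+C_2r)\bar V$, where $C_2$ is fixed below. Return the retained output with the smallest $\ell$, together with the upper bound $\hat L=(1+Cr)\ell$ of Theorem 11. If none is retained, return $\hat L=\infty$.

By Theorem 11, every retained output has reach at least $1-Cr$ and volume at most $(1+Cr)\bar V$, and lies in $B(0,R+Cr^4)$. It therefore belongs to $\mathcal G_\gamma$ when $r/\gamma$ is small enough.

Now fix $M\in\mathcal G$, and take $M'$ and $Z$ from Theorem 14. Choose a $\beta$-net of $M'$ with at most $k$ points, project it onto $Z$, and round to the lattice. The result is a candidate $X$ with
$$
d_H(X,M')\le3\beta\le c_1r^4(1-\beta).
$$
By Lemma 12, this candidate is not discarded, and it is retained if $C_2$ is large enough. It also has $\ell\le(1+Cr)\mathcal L(M)+\varepsilon/2$. Hence $\hat L\le(1+\gamma)\mathcal L(M)+\varepsilon$.

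Returning to the original units multiplies the additive error by $\tau^2\le1$. The running time follows from Lemma 12, after enlarging the constant in $K$. ∎

**Proof of Corollary 5.** Put $\varepsilon'=\gamma\varepsilon/8$ and $N=CV\big(\tau^{-d}+(\tau\varepsilon')^{-d/2}\big)$. We apply the uniform bound of FMN (Theorem 1 and its proof) to $\mathcal G_{1/2}$, rescaled into the unit ball. It states that
$$
n\ge C\varepsilon'^{-2}\big(N\log^4(N/\varepsilon')+\log(1/\delta)\big)
$$
samples give $\sup_{M\in\mathcal G_{1/2}}|\mathcal L(M)-\mathcal L(M,\mathcal P)|\le\varepsilon'$ with probability at least $1-\delta$. Assume that this event holds.

Run Theorem 4 with parameters $\gamma/4$ and $\varepsilon'$, and accept if $\hat L\le(1+\gamma)\varepsilon-\varepsilon'$. Acceptance implies $\mathcal L(M_{\rm out},\mathcal P)\le(1+\gamma)\varepsilon$. Conversely, suppose some $M\in\mathcal G$ has $\mathcal L(M,\mathcal P)\le\varepsilon$. Then
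$$
\hat L\le(1+\gamma/4)(\varepsilon+\varepsilon')+\varepsilon'\le(1+5\gamma/8)\varepsilon,
$$
and the test accepts. ∎

**Proof of Theorem 6.** Put $r=(\Delta/(c_1\tau))^{1/4}$. Take $\tau$ as the unit of length, and run the procedure once on $X$ with accuracy $\varepsilon/(2\tau^2)$. The claims follow from Theorem 11 and Lemma 12. ∎

For Theorem 7 we need a rigidity lemma, proved in Appendix A.2.

**Lemma 15.** *Let $\gamma\le c$. A one-dimensional manifold with reach at least $1-\gamma$ and length at most $2\pi(1+\gamma)$ is within Hausdorff distance $C\sqrt\gamma$ of a circle of radius $1$.*

**Proof of Theorem 7.** We reduce from MAX-CUT, through its known connection with $\ell_1$ principal components (see McCoy and Tropp, 2011). Take $\tau$ as the unit of length.

Given a graph on $N$ vertices with maximum cut $\mu\ge1$, orient its edges arbitrarily. Let $x_v$ be the signed incidence vector of the vertex $v$, divided by $N$. Then
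$$
\max_{|u|=1}\sum_v|\langle u,x_v\rangle|=\max_{s\in\{\pm1\}^N}\Big|\sum_vs_vx_v\Big|=\frac{2\sqrt\mu}N .
$$
Add a new coordinate direction $e_0$. The data consist of the points $x_v$ and $N^{15}$ copies of each of $\pm e_0$. Set $\gamma=N^{-14}$ and $\varepsilon=N^{-18}$.

For a unit vector $u\perp e_0$, the unit circle $\Sigma_u$ of $\operatorname{span}(e_0,u)$ belongs to $\mathcal G$. It passes through $\pm e_0$, and $\operatorname{dist}(x_v,\Sigma_u)^2=1+|x_v|^2-2|\langle u,x_v\rangle|$. Therefore
$$
\min_un\mathcal L(\Sigma_u)=\Lambda:=N+\sum_v|x_v|^2-\frac{4\sqrt\mu}N\le2N,
$$
and $n\hat L\le\Lambda+CN^{-3}$.

For large $N$, it follows that $n\mathcal L(M_{\rm out})\le3N$. So both of $\pm e_0$ are within $CN^{-7}$ of $M_{\rm out}$. By Lemma 15, $M_{\rm out}$ is within $CN^{-7}$ of a unit circle, with centre $z$ say. Then $|z\pm e_0|\le1+CN^{-7}$, and the parallelogram law gives $|z|\le CN^{-7/2}$.

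A translation and a rotation of this size carry the circle to some $\Sigma_u$. Summing over the points $x_v$ alone, we obtain
$$
n\hat L\ge n\mathcal L(M_{\rm out})\ge\Lambda-CN^{-5/2}.
$$
Distinct values of $\mu$ give values of $\Lambda$ at least $2N^{-2}$ apart. Thus $\hat L$ determines $\mu$ for all large $N$. ∎

## 6 Discussion

The dimension-dependent factors in the test of FMN are not intrinsic. For fixed $d$, $V$ and $\tau$, any fixed precision in reach, volume and error is attainable in polynomial time. Theorem 7 shows that a fully polynomial scheme does not exist in general unless P = NP.

Several limits remain. The exponent $K$ is large, so Theorem 4 is a complexity result rather than a practical method, and we report no experiments. We do not know whether the exponent of $n$ can be made independent of $V$, $\tau$ and $\gamma$. We also do not claim that the exponent $1/4$ in Theorem 6 is optimal.

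## Appendix A. Proofs

### A.1 Proof of Lemma 12

Write $\Delta=c_1r^4$ and $h=\sqrt\Delta$.

*The checks of Step 1 succeed.* Fix $x\in X$ and let $T=T_{x^*}M$. By Proposition 1, $y-x$ is within $C\Delta$ of $T$ for every $y\in X\cap B(x,h)$. By Proposition 2, every vector of $T$ of length $h/2$ is within $C\Delta$ of such a difference $y-x$.

At each greedy step, $T$ contains a unit vector orthogonal to the current span. The chosen difference is therefore at distance at least $h/3$ from that span. So $T_x$ has dimension $d$, and each of its unit vectors is a combination of the $y_j-x$ with coefficients at most $C/h$. It follows that $\|P_x-P_T\|\le Ch$.

For $y\in X$ and $s=|y-x|$, Proposition 1 now gives
$$
|\Pi_x(y-x)|\le\tfrac12(s+2\Delta)^2+2\Delta+C\sqrt\Delta\,s .
$$
We fix $c_1\le1/8$ so small that this implies (S1).

Next, let $t\in T_x$ with $|t|\le10r$. Proposition 2 provides $p\in M$ with $P_x(p-x^*)=t$ and $|p-x^*|\le10r+Cr^2$. A point $y\in X$ within $\Delta$ of $p$ satisfies (S2) with tolerance $2\Delta\le r^4/2$.

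*Local graphs and volume.* By Proposition 2 and (2.1), $M$ coincides inside $B(a,10r)$ with the graph $a+t+g_a^*(t)$ of a map on $\{t\in T_a:|t|\le10r\}$, where
$$
|g_a^*|\le Cr^2,\quad\|\nabla g_a^*(0)\|\le Cr^2,\quad\|\nabla g_a^*\|\le Cr,\quad\|\nabla^2g_a^*\|\le1+Cr^2 .
$$
The argument for (3.8) therefore applies to $M$, and gives $\nu\le(1+Cr)\operatorname{Vol}(M)$.

The residual $F_a^*$ of $g_a^*$ is $(1+Cr)$-Lipschitz on $B(a,10r)$ and vanishes on $M$ there. Hence
$$
|F_a^*(z)|\le(1+Cr)\operatorname{dist}(z,M)\qquad\text{if }z\in B(a,6r)\text{ and }\operatorname{dist}(z,M)\le r. \tag{A.1}
$$

*The convex program.* Identify $T_a$ with $\mathbb R^d$, and put $m=\lceil r^{-6}+1/\varepsilon\rceil$. The unknown $g_a$ is a $T_a^\perp$-valued trigonometric polynomial, with period $20r$ and degree at most $m$ in each variable. We require its Fourier coefficients to have norm at most $1$. Its second and third derivatives are then bounded by $B=Cm^{d+3}r^{-3}$.

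We further impose:

- $\|\nabla g_a(0)\|_F\le r$;
- the last condition in (2.2);
- $|\nabla^2g_a(t)(v,v)|\le1+r/2$, for $t$ and $v$ in $r/(8B)$-nets of the disc $|t|\le6r$ and of the unit sphere of $T_a$.

These are polynomially many convex quadratic constraints, and they imply admissibility. The objective (2.3) is a convex quadratic.

*A comparison point.* Multiply $g_a^*$ by a cutoff at scale $r$ that equals $1$ for $|t|\le7r$ and $0$ for $|t|\ge9r$. Extend the product periodically to a map $G$. Then $\|\nabla^jG\|\le Cr^{2-j}$ for $j=0,1,2$.

Let $g$ be the convolution of $G$ with the product Fejér kernel of degree $m$. This kernel is a probability density with mass at most $C/(m\lambda)$ outside $|t|\le\lambda r$. Taking $\lambda=m^{-1/2}$ gives
$$
|g-G|\le Cr^2m^{-1/2},\qquad\|\nabla g-\nabla G\|\le Crm^{-1/2}.
$$
Taking $\lambda=1$ gives $\|\nabla^2g\|\le1+Cr^2+C/m\le1+r/4$ on $|t|\le6r$.

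The coefficients of $g$ are $O(r^2)$, and $\|\nabla g(0)\|_F\le r/2$. By (A.1), its residual on $X\cap B(a,6r)$ is at most $2\Delta+Cr^5\le r^4/2$. So $g$ satisfies every constraint with inverse-polynomial slack, and the feasible set contains a ball of inverse-polynomial radius around it.

The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomially many steps, a feasible point whose objective exceeds that of $g$ by at most $\varepsilon/(2|X|)$. For an arbitrary candidate we stop after the same number of steps. This proves the bound on the running time.

*Loss.* Let $i\in\mathcal I$ with $\alpha_a(x_i)>0$. By (A.1), the squared residual of $g$ at $x_i$ is at most
$$
(1+r)|F_a^*(x_i)|^2+(1+r^{-1})Cr^4/m\le(1+Cr)\operatorname{dist}(x_i,M)^2+\varepsilon/2 .
$$
For $i\notin \mathcal I$, we have $\operatorname{dist}(x_i,X)\le\operatorname{dist}(x_i,M)+\Delta\le(1+Cr)\operatorname{dist}(x_i,M)$. Summing, and using $\sum_a\alpha_a=1$, gives $\ell\le(1+Cr)\mathcal L(M)+\varepsilon$. ∎

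### A.2 Proof of Lemma 15

Parametrize a component by arc length as $p(s)=\sum_{j\in\mathbb Z}p_je^{ij\omega s}$, where $2\pi/\omega$ is its length. Since $|p'|=1$ and $|p''|\le(1-\gamma)^{-1}$, Parseval's identity gives
$$
\sum_j\omega^2j^2|p_j|^2=1,\qquad\sum_j\omega^4j^4|p_j|^2\le(1-\gamma)^{-2}.
$$
Thus $\omega\le(1-\gamma)^{-1}$. The length bound then forces a single component, with $\omega=1+O(\gamma)$.

Divide the second relation by $\omega^2$ and subtract the first. This gives $\sum_{|j|\ge2}j^4|p_j|^2\le C\gamma$. By Cauchy–Schwarz, $\sum_{|j|\ge2}|j||p_j|\le C\sqrt\gamma$.

So $p$ is within $C\sqrt\gamma$ in $C^1$ of an ellipse $p_0+a\cos\omega s+b\sin\omega s$. Because $|p'|=1$, both singular values of the matrix $(a,b)$ are $1+O(\sqrt\gamma)$. The ellipse is therefore within $C\sqrt\gamma$ of a unit circle. ∎

## References

- E. Aamari and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.
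- H. Dal Poz Kouřimská, A. Lieutier and M. Wintraecken. A free lunch: manifolds of positive reach can be smoothed without decreasing the reach. Preprint.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- C. Fefferman (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* 161.
- C. Fefferman (2009). The $C^m$ norm of a function with prescribed jets II. *Rev. Mat. Iberoam.* 25.
- C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan (2018). Fitting a putative manifold to noisy data. *COLT*.
- C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan (2019). Fitting a manifold of large reach to noisy data. arXiv:1910.05084.
- C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.
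- C. Fefferman, S. Mitter and H. Narayanan (2016). Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 983–1049. Numbering follows arXiv:1310.0425.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Minimax manifold estimation. *J. Mach. Learn. Res.* 13.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- S. Har-Peled and K. Varadarajan (2002). Projective clustering in high dimensions using core-sets. *SoCG*.
- T. Hastie and W. Stuetzle (1989). Principal curves. *J. Amer. Statist. Assoc.* 84.
- M. McCoy and J. Tropp (2011). Two proposals for robust PCA using semidefinite programming. *Electron. J. Stat.* 5.
- H. Narayanan and S. Mitter (2010). Sample complexity of testing the manifold hypothesis. *NeurIPS*.
- C. Sohler and D. Woodruff (2018). Strong coresets for $k$-median and subspace approximation: goodbye dimension. *FOCS*.
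- A. Tamai (2026). Testing algebraic complete intersections. arXiv:2610.12288.
- Z. Yao and Y. Xia (2019). Manifold fitting under unbounded noise. arXiv:1909.10228.
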